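# Almost-Sure Safety of Linear Systems in Polyhedra Is Governed by a Hautus Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2023 letter of So, Clark and Fan shows that stochastic zero control barrier functions do not give safety with probability one, and that an unbounded drift need not give it either. This raises the question of which systems can be made safe by any controller. We answer it for linear systems with unconstrained inputs and exact state measurements, driven by Itô noise that has bounded coefficients and is nondegenerate on an arbitrary fixed subspace. For open convex safe sets and finite horizons, almost-sure safety is achievable exactly when every deterministic disturbance can be survived with full preview. For a class of sets containing all open polyhedra and all bounded open sets, we give a Hautus test. If it fails, no initial state is safe on any horizon. If it holds, the safe initial states are those of the noise-free system. When the noise acts in all directions, the same test determines whether safety forces exponential divergence, the rate of that divergence, and the optimal tail exponent of the control.

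## 1 Introduction

The letter [1] showed that the almost-sure guarantee claimed for stochastic zero control barrier functions in [2, Theorem 3] is false. It confirmed the guarantee for reciprocal barrier functions, and found that safety of a scalar diffusion depends on how fast its drift diverges at the boundary. However, the repaired condition of [1] cannot be enforced near a boundary point where the noise acts on the barrier and the input does not. The guarantees of [2, Theorems 4 and 5] for this case, including those for linear systems, were derived from the false theorem. A more basic question therefore remains. *With controls of unlimited size, which systems can be made safe with probability one, and at what cost?*

Other barrier constructions [3, 4] give sufficient conditions only. Viability theory [5] characterizes the closed sets that can be preserved with controls from a compact set. The problems solved in [6, 7] have *matched* noise, meaning that the control acts in every direction in which the noise does. The closest work is [8], which treats bounded domains with uniformly elliptic noise and tests whether the input can reproduce the drift of the conditioned process.

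In this paper, we answer the feasibility question for linear systems without any matching, controllability or relative degree assumption. Theorem 1 treats all open convex sets on finite horizons. Theorem 2 gives an algebraic test on every horizon, for sets that differ from a polyhedral cone by a bounded amount. When the noise acts in all directions, Theorem 3 identifies the least growth rate of the state and the best tail exponent of the control. All the impossibility results hold for arbitrary adapted controls.

The algebra has deterministic ancestors. For two-sided constraints, our test is Willems' condition for almost disturbance decoupling [9], written in the manner of Hautus [10]. Spectral conditions with cones occur in constrained controllability [11, 12]. Unstable zeros are known to obstruct constrained stabilization [13], and positive real zeros make deterministic safety filters diverge [14]. We use linear programming over rational functions [15] and a positivity lemma from nonovershooting control [16]. For relative degree one, a related near-exponential threshold for logarithmic derivatives appears in [17].

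## 2 Main Theorems and Some Small Examples

On a filtered probability space satisfying the usual conditions, consider

$$dx_t=(Ax_t+Bu_t)\,dt+E\,dM_t,\qquad dM_t=b(x_t)\,dt+\sigma(x_t)\,dW_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $M_t\in\mathbb R^d$ and $M_0=0$. Throughout, $E$ has full column rank, $b$ and $\sigma$ are bounded and Lipschitz, and $\sigma\sigma^{\mathsf T}$ is uniformly positive definite. The noise is *full* if $d=n$.

A *control* is any progressively measurable process with locally integrable paths. The controls we construct are causal functions of $M$, which can be recovered from the past of $x$ and $u$.

The safe set $\mathcal C\ne\mathbb R^n$ is nonempty and open. A *horizon* $\mathcal I$ is $[0,T]$ with $T>0$, or $[0,\infty)$. A control is *safe on* $\mathcal I$ if $\Pr(x_t\in\mathcal C\ \forall t\in\mathcal I)=1$. We compare (1) with

$$\dot x=Ax+Bu+Ew, \tag{2}$$

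and call the case $w=0$ the *noise-free system*. The letters $c,C$ denote positive constants that may change from line to line.

**Theorem 1.** *Let $\mathcal C$ be convex, $x_0\in\mathcal C$ and $T<\infty$. A safe control on $[0,T]$ exists if and only if, for every $w\in L^1[0,T]$, some $u\in L^1[0,T]$ keeps the solution of (2) from $x_0$ in $\mathcal C$ on $[0,T]$.*

The input in the second condition may depend on the whole future of $w$. For the following sets, the condition becomes algebraic.

**Definition 1 (Polyhedral type).** The set $\mathcal C$ is of *polyhedral type* if there is a cone $K=\{x:Hx\ge0\}$ such that

$$\mathcal C+K\subseteq\mathcal C,\qquad D:=\sup_{x\in\mathcal C}\operatorname{dist}(x,K)<\infty .$$

Open polyhedra are of this type, with $K$ the recession cone. So are bounded open sets and cylinders over them, convex or not. With $K^*$ the dual cone,

$$q^{\mathsf T}x\ge-D|q|\qquad\text{for all }q\in K^*,\ x\in\overline{\mathcal C}. \tag{3}$$

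Our test is

$$\operatorname{im}E\subseteq\operatorname{im}B+(sI-A)K\quad\text{for all sufficiently large real }s. \tag{H}$$

It amounts to $2d$ linear feasibility problems over the field of rational functions (Section 4).

**Theorem 2.** *Let $\mathcal C$ be of polyhedral type and $x_0\in\mathcal C$.*

*(a) If (H) fails, then for every $T>0$ there is $\eta>0$ such that, under every control, the state leaves $\overline{\mathcal C}$ by time $T$ with probability at least $\eta$.*

*(b) If (H) holds, then on any horizon $\mathcal I$ a safe control exists if and only if the noise-free system has a trajectory from $x_0$ that stays in $\mathcal C$ on $\mathcal I$.*

Two numbers describe the cost of safety.

**Definition 2 (Zeros and relative degree).** A real $s$ is a *$K$-zero* if $\operatorname{im}B+(sI-A)K\ne\mathbb R^n$. A nonreal $s$ is a *$K$-zero* if this set does not span $\mathbb C^n$. Put

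$$\gamma^*=\sup\{\operatorname{Re}s: s\text{ is a }K\text{-zero}\}\in[-\infty,\infty].$$

If $\gamma^*<\infty$, the *relative degree* $r$ is defined by $V(s)\asymp s^{r-1}$ as $s\to\infty$, where

$$V(s)=\max_{a\in\{\pm e_1,\dots,\pm e_n\}}\ \min\{|U|_\infty:(sI-A)X-BU=a,\ X\in K\}.$$

Section 6 shows that $r$ is a positive integer. Nonreal $K$-zeros are points where a matrix pencil loses row rank, so there are finitely many once some real $s$ is not a $K$-zero. Hence $\gamma^*<\infty$ is the same as (H) for full noise.

**Theorem 3.** *Let $\mathcal C$ be of polyhedral type, $\gamma^*<\infty$ and $x_0\in\mathcal C$.*

*(a) For every nonzero $\gamma>\gamma^*$ there is a safe control on $[0,\infty)$ such that, for all $t\ge0$ and $R\ge2$,*

$$\Pr\Big(\sup_{[t,t+1]}(|x|+|u|)>R\,e^{\max(\gamma,0)t}\Big)\le C\exp\Big(-\frac{cR^{1/r}}{\log^4R}\Big). \tag{4}$$

*(b) If the noise is full and $0<\gamma<\gamma^*$, every safe control on $[0,\infty)$ satisfies $\Pr(e^{-\gamma t}|x_t|\to\infty)>0$.*

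*(c) If the noise is full and $T>0$, every safe control on $[0,T]$ satisfies, for all $R\ge2$,*

$$\Pr\Big(\operatorname*{ess\,sup}_{[0,T]}|u|>R\Big)\ge c\exp(-CR^{1/r}).$$

For full noise, the conclusions are as follows at every $x_0\in\mathcal C$.

| Case | Safety with probability one for all time |
|---|---|
| $\gamma^*<0$ | Possible, with all moments of $x$ and $u$ bounded in time |
| $\gamma^*=0$ | Possible, with arbitrarily small exponential growth rate |
| $0<\gamma^*<\infty$ | Possible, and the infimal exponential growth rate of $\mathbb E\lvert x_t\rvert$ is $\gamma^*$ |
| $\gamma^*=\infty$ | Impossible, even on short horizons |

**Example 1 (Double integrator).** Take $dx^1=x^2dt+dW^1$ and $dx^2=u\,dt+dW^2$. Condition (H) asks that $sX^1-X^2$ take every real value on $K$.

For the corridor $|x^1|<1$ we get $\gamma^*=-\infty$ and $r=2$. The corridor can thus be kept forever with bounded moments, although the condition of [1] fails for $h=1-(x^1)^2$.

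The set $\{x^1>0,\ x^2>-1\}$ also passes the test. The set $\{x^1>0,\ x^2<1\}$ fails it, since $sX^1-X^2\ge0$ on its cone.

**Example 2 (Half-spaces).** Let $(A,B)$ be controllable and let $\mathcal C$ be a half-space, as in [2, Theorem 5]. The $K$-zeros are the *real* invariant zeros of the constrained output, and $r$ is its usual relative degree. By Theorem 3(a), every $x_0\in\mathcal C$ admits a safe control for all time, whatever $E$ is. By separation, any closed convex obstacle can be avoided from any state outside it.

**Example 3 (Cart and pendulum).** Take $\ddot z=u$ and $\ddot\theta=\omega^2\theta-u$, with noise added to all four states, and a single wall $z>-\beta$. The $K$-zeros are $\pm\omega$. The wall can be avoided with probability one. However, every controller that does so lets the state diverge exponentially with positive probability, no matter how distant the wall is.

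## 3 Preview Does Not Help on Convex Sets

We begin with two facts about the noise that are used throughout. The first says that no control can suppress its tails.

**Lemma 1.** *Let $\varphi\in L^2([0,T];\mathbb R^d)$ be deterministic and nonzero. For every control and every $R\ge0$,*

$$\Pr\Big(\int_0^T\varphi^{\mathsf T}dM<-R\Big)\ge c\exp\Big(-CT-\frac{CR^2}{\|\varphi\|_2^2}\Big),$$

*where $c,C$ depend only on $b$ and $\sigma$.*

*Proof.* For $\ell>0$ put $\theta=-\sigma^{\mathsf T}(\sigma\sigma^{\mathsf T})^{-1}(b+\ell\varphi)$. Let $Z$ be the stochastic exponential of $\int\theta^{\mathsf T}dW$ at time $T$. Since $\int_0^T|\theta|^2\le C(T+\ell^2\|\varphi\|_2^2)$ surely, we have $\mathbb EZ=1$ and $\mathbb EZ^2\le\exp(C(T+\ell^2\|\varphi\|_2^2))$.

Under $\mathbb Q=Z\cdot\Pr$, Girsanov's theorem shows that the integral has mean $-\ell\|\varphi\|_2^2$ and standard deviation at most $C_0\|\varphi\|_2$. Choose $\ell$ so that $\ell\|\varphi\|_2^2=R+2C_0\|\varphi\|_2$. By Chebyshev's inequality, the event has $\mathbb Q$-probability at least $3/4$. By Cauchy–Schwarz, its original probability is at least $(3/4)^2/\mathbb EZ^2$. ∎

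The second fact is that the noise splits causally into pieces with deterministic bounds on their increments. Extend $M$ by zero to negative times, and fix tolerances $\delta_i\in(0,1]$ for integers $i\ge0$.

Set $\tau_{i,0}=i$. For $k\ge1$, let $\tau_{i,k}$ be the first $t\in[\tau_{i,k-1},i+1]$ at which

$$|M_t-M_{t'}|\ge\delta_i/k^2\quad\text{for some }t'\in[\tau_{i,k-1}\vee(t-2^{-k}),\,t],$$

or $i+1$ if there is no such time. Define

$$M^{i,k}_t=M_{t\wedge\tau_{i,k}}-M_{t\wedge\tau_{i,k-1}},\qquad\kappa_i=\inf\{k:\tau_{i,k}=i+1\}.$$

The piece $M^{i,k}$ is adapted, zero before time $i$, and constant after time $i+1$. It vanishes identically if $k>\kappa_i$. By construction,

$$|M^{i,k}_t-M^{i,k}_{t'}|\le\delta_i/k^2\qquad\text{whenever }|t-t'|\le2^{-k}. \tag{5}$$

**Lemma 2.** *For any locally Hölder path $M$, each $\kappa_i$ is finite and $M=\sum_{i,k}M^{i,k}$. For any Itô process $M$ with bounded coefficients,*

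$$\Pr(\kappa_i>k)\le C\exp(-c\,2^k/k^4), \tag{6}$$

*where the constants depend only on $\delta_i$, the dimension and the bounds.*

*Proof.* If $\kappa_i>k$, then $M$ moves by $\delta_i/k^2$ within a subinterval of $[i,i+1]$ of length at most $2^{-k}$. For a Hölder path this is impossible when $k$ is large.

Such a subinterval lies in one of the $2^k$ intervals $i+2^{-k}[j,j+2]$ with $0\le j<2^k$. On that interval, $M$ moves at least $\delta_i/(2k^2)$ from its initial value. The drift contributes $O(2^{-k})$. The exponential martingale inequality and a union bound give $C2^k\exp(-c2^k/k^4)$, which implies (6). ∎

**Well-posedness of the closed loop.** Each controller below expresses $x$ as a causal functional of the pieces. For any fixed finite set of pieces, this functional is Lipschitz in the uniform norm on bounded intervals, because it is built from bounded linear operations and positive parts.

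Starting at $\tau_{i,k-1}$, the earlier pieces are frozen. The current piece then solves an SDE with functional Lipschitz coefficients, which has a unique strong solution [18, Theorem V.7]. We stop it at $\tau_{i,k}$ and continue with the next piece. The resulting $M$, stopped at $\lim_k\tau_{i,k}$, has bounded coefficients. So (6) applies to it, and time $i+1$ is reached after finitely many steps almost surely.

*Proof of Theorem 1.* For a finite $\mathbb R^n$-valued measure $\mu$ on $[0,T']$, where $T'\le T$, put $p(t)=\int_{[t,T']}e^{A^{\mathsf T}(\tau-t)}d\mu(\tau)$. Variation of constants gives

$$\int x^{\mathsf T}d\mu=p(0)^{\mathsf T}x_0+\int_0^{T'}p^{\mathsf T}Bu\,dt+\int_0^{T'}p^{\mathsf T}E\,dM. \tag{7}$$

The same identity holds for (2), with $w\,dt$ in place of $dM$. Call $\mu$ an *obstruction* if the left side is bounded below over continuous paths in $\mathcal C$, while $B^{\mathsf T}p=0$ and $E^{\mathsf T}p\ne0$ in $L^2$. We show that both conditions of the theorem are equivalent to:

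(∗) There is no obstruction, and the noise-free system has a trajectory $\bar x$ from $x_0$ in $\mathcal C$ on $[0,T]$.

*Each condition implies (∗).* An obstruction excludes a safe control, by (7) and Lemma 1. It also excludes the deterministic condition, by taking $w=-\ell E^{\mathsf T}p$ with $\ell$ large. The deterministic condition supplies $\bar x$ when $w=0$.

Now suppose that $\bar x$ does not exist. The continuous paths in $\mathcal C$ form an open convex set disjoint from the affine space of noise-free trajectories. The Hahn–Banach theorem gives $\mu$ with $B^{\mathsf T}p=0$ and $\int x^{\mathsf T}d\mu>p(0)^{\mathsf T}x_0$ for all paths in $\mathcal C$. Either $\mu$ is an obstruction, or $E^{\mathsf T}p=0$ and (7) shows that almost no sample path stays in $\mathcal C$. In both cases there is no safe control.

*Condition (∗) implies the deterministic condition.* We prove more. Suppose that $w\in L^1$ vanishes before $t_0<T$. We claim that some $u$ vanishing before $t_0$ makes the solution $y$ of (2) with $y(0)=0$ satisfy $\bar x+y\in\mathcal C$ on $[0,T]$.

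Otherwise, separation on $[t_0,T]$ gives $\mu$ with $\int z^{\mathsf T}d\mu>\int(\bar x+y)^{\mathsf T}d\mu$ for all paths $z$ in $\mathcal C$ and all such $u$. Varying $u$ gives $B^{\mathsf T}p=0$ on $[t_0,T]$. Taking $z=\bar x$ gives $\int p^{\mathsf T}Ew\,dt<0$. The translate of $\mu$ to $[0,T-t_0]$ is then an obstruction, a contradiction.

*Condition (∗) implies that a safe control exists.* Take all $\delta_i=\delta$. Let $\tilde M^{i,k}$ be piecewise linear, with value $M^{i,k}_{(j-1)2^{-k}}$ at time $j2^{-k}$. Put $\tilde M=\sum\tilde M^{i,k}$ and $\Delta=M-\tilde M$. By (5), the error of each piece is at most $2\delta/k^2$, and it vanishes outside $[i,i+2)$. Hence $|\Delta|\le8\delta$.

The slope of $\tilde M^{i,k}$ on each mesh interval is at most $2^k$ and is known at the left endpoint. Splitting its coordinates into positive and negative parts gives, on $[0,T]$,

$$\frac{d\tilde M}{dt}=\sum_{\nu\ge1}\alpha_\nu\phi_\nu .$$

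Here each $\phi_\nu$ is a deterministic step function vanishing before a time $t_\nu<T$, and $\alpha_\nu\in[0,1]$ is $\mathcal F_{t_\nu}$-measurable. Almost surely, only finitely many $\alpha_\nu$ are nonzero.

Let $(u_\nu,y_\nu)$ be given by the claim for $w=2^{\nu+1}\phi_\nu$ and $t_0=t_\nu$. Let $\bar u$ generate $\bar x$. The control $u=\bar u+\sum2^{-\nu-1}\alpha_\nu u_\nu$ is causal, and it yields

$$x=\bar x+\xi+\sum_\nu2^{-\nu-1}\alpha_\nu y_\nu,\qquad\xi_t=E\Delta_t+\int_0^te^{A(t-\tau)}AE\Delta_\tau\,d\tau .$$

For small $\delta$, the path $\bar x+2\xi$ stays in $\mathcal C$. Since $\sum2^{-\nu-1}\alpha_\nu\le1/2$, the state is a convex combination of $\bar x+2\xi$, $\bar x$ and finitely many $\bar x+y_\nu$. It therefore stays in $\mathcal C$. ∎

## 4 No Control Is Safe When the Test Fails

From now on, $\mathcal C$ is of polyhedral type. Order the field $\mathbb R(s)$ by writing $f\succeq0$ if $f(s)\ge0$ for all large $s$. Let $\deg f$ be the order of growth of $f$ at infinity. For $a\in\mathbb R^n$, consider the following systems over $\mathbb R(s)$:

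$$(sI-A)X-BU=a,\qquad HX\succeq0, \tag{P}$$

$$(sI-A)^{\mathsf T}p=H^{\mathsf T}\lambda,\qquad\lambda\succeq0. \tag{D}$$

Farkas' lemma and linear programming duality hold over every ordered field (see [15] for this one). Here they read as follows.

**Duality.** *If (P) has no solution, then (D) has one with $B^{\mathsf T}p=0$ and $p^{\mathsf T}a\prec0$. If (P) has a solution, then (P) and (D) have solutions with $|B^{\mathsf T}p|_1\preceq1$ and $|U|_\infty=-p^{\mathsf T}a$.*

The identity $p^{\mathsf T}a=\lambda^{\mathsf T}HX-p^{\mathsf T}BU$ shows that these solutions also certify infeasibility, or optimality, at each large real $s$. In particular, (H) holds if and only if (P) is solvable for every $a=\pm Ee_j$.

The next lemma converts positivity in $s$ into positivity in time. It is a form of a known fact [16], and Appendix A gives a proof.

**Lemma 3.** *Let $f\in\mathbb R(s)$ have no pole in $\operatorname{Re}s\ge\gamma$ and be positive on $[\gamma,\infty)$. For all large $N$, the inverse Laplace transform of $f/(s-\gamma)^N$ is a nonnegative function.*

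**Lemma 4.** *Let $(p,\lambda)$ solve (D) with $p\ne0$. There are $\gamma$ and $N\ge\deg p+2$ such that the inverse transform $\pi$ of $p/(s-\gamma)^N$ has the following property. Put $q=\dot\pi-A^{\mathsf T}\pi$. For every control and $\tau>0$, almost surely on the event that $x$ stays in $\overline{\mathcal C}$ on $[0,\tau]$,*

$$\int_0^\tau\pi(\tau-t)^{\mathsf T}E\,dM_t\ge-\pi(\tau)^{\mathsf T}x_0-D\int_0^\tau|q|\,dt-\int_0^\tau\pi(\tau-t)^{\mathsf T}Bu_t\,dt. \tag{8}$$

*Proof.* For large $\gamma$, Lemma 3 applies to every nonzero entry of $\lambda$. Take $N$ large. Then $\pi(0)=0$, so $q$ is the inverse transform of $H^{\mathsf T}\lambda/(s-\gamma)^N$. Thus $q(t)\in K^*$ for all $t$. Now integrate

$$d\big[\pi(\tau-t)^{\mathsf T}x_t\big]=-q(\tau-t)^{\mathsf T}x_t\,dt+\pi(\tau-t)^{\mathsf T}(Bu_t\,dt+E\,dM_t)$$

over $[0,\tau]$ and apply (3). ∎

*Proof of Theorem 2(a).* If (H) fails, duality gives a solution of (D) with $B^{\mathsf T}p=0$ and $E^{\mathsf T}p\ne0$. Take $\tau=T$ in Lemma 4. The right side of (8) is a constant that does not depend on the control. The function $E^{\mathsf T}\pi$ is analytic and not identically zero. By Lemma 1, (8) is violated with probability at least some $\eta>0$ that does not depend on the control. ∎

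## 5 Noise Does Not Change the Safe States When the Test Holds

The controller has two stages. The first replaces the noise by a smooth causal signal with nearly the same effect on the state, even when $A$ is unstable. The second steers the response to that signal into $K$. Below, a *signal* is a $C^\infty$ function on $\mathbb R$ that vanishes for $t\le0$.

**Lemma 5.** *Fix tolerances $\delta_i$. There is a causal map from locally Hölder paths $M$ to signals $w$ such that the solution of $d\xi=A\xi\,dt+E(dM-w\,dt)$, $\xi_0=0$, and the derivatives of $w$ satisfy*

$$|\xi_t|\le C\max_{t-3<i\le t}\delta_i,\qquad|w^{(j)}(t)|\le C_j\sum_{t-2<i\le t}2^{(j+1)\kappa_i}. \tag{9}$$

*The constants depend on neither the path nor the tolerances.*

*Proof.* Let $\rho$ be a smooth probability density supported in $(0,1)$, and let $\rho_k(t)=2^k\rho(2^kt)$. Put

$$\tilde M=\sum_{i,k}\rho_k*M^{i,k},\qquad\Delta=M-\tilde M.$$

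By (5), the error of each piece is at most $\delta_i/k^2$. For $j\ge1$ we have $\int\rho_k^{(j)}=0$, so (5) also bounds the $j$th derivative of $\rho_k*M^{i,k}$ by $C_j2^{jk}/k^2$. Both the errors and the derivatives vanish outside $[i,i+2)$.

Next, choose a smooth scalar function $\chi$ supported in $(0,1)$ with

$$\int_0^1\chi(t)e^{-At}dt=A.$$

This is possible because such integrals form a linear space of matrices, which is closed. That space contains $e^{-At}$ for $0\le t\le1$, and hence the derivative at $t=0$.

Define $w=d\tilde M/dt+\chi*\Delta$. The derivative bounds in (9) follow. Integration by parts gives

$$\xi_t=E\Delta_t+\int_0^t\Gamma(t-\tau)E\Delta_\tau\,d\tau,\qquad\Gamma(t)=e^{At}\Big(A-\int_0^t\chi(\tau)e^{-A\tau}d\tau\Big).$$

Since $\Gamma(t)=0$ for $t\ge1$, we get $|\xi_t|\le C\sup_{[t-1,t]}|\Delta|$. This proves the first bound. ∎

Call a solution of (P) a *$\gamma$-solution* if it has no pole in $\operatorname{Re}s\ge\gamma$, and each entry of $HX$ is either identically zero or positive on $[\gamma,\infty)$. Every solution of (P) is a $\gamma$-solution for all large $\gamma$.

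**Lemma 6.** *Suppose that each $a=\pm Ee_j$ has a $\gamma$-solution. There are an integer $N$ and a causal map from signals $w$ to continuous inputs $u$ such that the solution $y$ of (2) with $y(0)=0$ stays in $K$. Moreover, for every $\gamma'>\gamma$,*

$$|y(t)|+|u(t)|\le C\int_0^te^{\gamma'(t-\tau)}\sum_{j\le N}|w^{(j)}(\tau)|\,d\tau .$$

*Proof.* Let $(X_a,U_a)$ be the $\gamma$-solutions. By Lemma 3, for large $N$ the inverse transforms $(x_a,u_a)$ of $(X_a,U_a)/(s-\gamma)^N$ are functions with $x_a(t)\in K$ for all $t\ge0$. They are $O(e^{\gamma't})$.

Put $v=(d/dt-\gamma)^Nw$. For $a=\pm Ee_j$, put $v_a=\max(\pm v_j,0)$, so that $\sum_av_aa=Ev$. Define

$$y=\sum_ax_a*v_a,\qquad u=\sum_au_a*v_a .$$

By (P), this pair solves (2) with disturbance $w$. Since $v_a\ge0$ and $K$ is a closed convex cone, $y$ stays in $K$. The bound follows from the growth of the kernels. ∎

*Proof of Theorem 2(b).* By (H), Lemma 6 applies for some $\gamma$.

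Let $(\bar x,\bar u)$ be a noise-free trajectory in $\mathcal C$. Choose the $\delta_i$ so small that (9) gives $|\xi_t|<\operatorname{dist}(\bar x(t),\mathbb R^n\setminus\mathcal C)$ on $\mathcal I$. This is possible because $\delta_i$ affects the bound only on $[i,i+3]$.

Pass $M$ through Lemma 5, pass the resulting $w$ through Lemma 6, and add the resulting input to $\bar u$. By linearity,

$$x=(\bar x+\xi)+y\in\mathcal C+K\subseteq\mathcal C .$$

Conversely, suppose that a safe control exists. Fix one sample path $(x,u,M)$ for which $x$ stays in $\mathcal C$ and $M$ is locally Hölder. The construction above is pathwise, so we may apply it to $-M$, with $(x,u)$ in place of $(\bar x,\bar u)$. In the sum $x+\xi+y$, the forcing terms $E\,dM$ and $-E\,dM$ cancel. This sum is a noise-free trajectory from $x_0$ in $\mathcal C$. ∎

## 6 Zeros and Relative Degree Set the Cost of Safety

Assume that $\gamma^*<\infty$. For each $a=\pm e_j$, duality gives a solution $(X_a,U_a)$ of (P) that minimizes $|U|_\infty$ at all large $s$. Hence $V$ agrees with a rational function for large $s$.

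Since $\mathcal C\ne\mathbb R^n$, there is a nonzero $q\in K^*$. Choose $a=\pm e_j$ with $q^{\mathsf T}a<0$. Then

$$0\le s\,q^{\mathsf T}X_a=q^{\mathsf T}\big(I+O(1/s)\big)(a+BU_a),$$

so $U_a$ does not tend to zero. Therefore $r=1+\deg V$ is a positive integer, and for every $a$,

$$\deg U_a\le r-1,\qquad\deg X_a\le r-2. \tag{10}$$

These solutions have the least degree, but their poles may lie anywhere. The next lemma, proved in Appendix B, gives solutions with well-placed poles but possibly high degree. We use the first kind for the immediate reaction to the noise and the second kind for what remains.

**Lemma 7.** *If $\gamma>\gamma^*$, every $a\in\mathbb R^n$ has a $\gamma$-solution.*

*Proof of Theorem 3(a).* For negative $\gamma$ the assertion does not depend on $\gamma$, so we may assume $\gamma>-1/2$.

The process $x-x_0$ starts at zero and obeys the first equation of (1), with $E$ replaced by $I$ and $M_t$ replaced by $EM_t+tAx_0$. This is again an Itô process with bounded coefficients. Apply Lemma 5 to it, with a constant tolerance so small that $x_0+\xi_t\in\mathcal C$ for all $t$. Let $w$ be the resulting signal.

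*Immediate reaction.* Let $g$, $x_a$ and $u_a$ be the inverse transforms of $1$, $X_a$ and $U_a$, each divided by $(s+1)^{r-1}$. By (10), $x_a$ is a function. Each of $g$ and $u_a$ is a smooth function on $[0,\infty)$ plus, possibly, a point mass at zero.

A strictly proper rational function that is positive for large $s$ has an inverse transform that is positive for small $t>0$. Hence $x_a(t)\in K$ on some interval $[0,t_0]$. Take a smooth $\psi\ge0$ that equals one near zero and vanishes after $t_0$. As distributions,

$$(\psi x_a)'=A\psi x_a+B\psi u_a+ag-h_a,\qquad h_a:=(1-\psi)ag-\psi'x_a .$$

Each $h_a$ is a signal, and it and all its derivatives are $O(e^{-t/2})$.

Put $v=(d/dt+1)^{r-1}w$ and $v_a=\max(a^{\mathsf T}v,0)$, and define

$$y_1=\sum_a(\psi x_a)*v_a,\qquad u_1=\sum_a(\psi u_a)*v_a,\qquad w_2=\sum_ah_a*v_a .$$

Then $y_1\in K$ and $\dot y_1=Ay_1+Bu_1+w-w_2$.

*The remainder.* The signal $w_2$ satisfies

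$$|w_2^{(j)}(t)|\le C_j\int_0^te^{-(t-\tau)/2}|v(\tau)|\,d\tau\qquad\text{for every }j,$$

so differentiating it costs no further derivatives of $w$. Choose $\gamma^*<\gamma_0<\gamma'<\gamma$. Apply Lemma 6 to $w_2$, using the $\gamma_0$-solutions of Lemma 7, and call the result $(y_2,u_2)$. The control $u=u_1+u_2$ gives

$$x=x_0+\xi+y_1+y_2\in\mathcal C+K\subseteq\mathcal C .$$

*The tail bound.* By (9), $|v(t)|\le C\sum_{t-2<i\le t}2^{r\kappa_i}$. Combining the convolution bounds gives

$$|x_t|+|u_t|\le C+C\sum_{0\le i\le t}e^{\gamma(t-i)}2^{r\kappa_i}.$$

Let $n_i=i$ if $\gamma>0$, and $n_i=\lfloor t\rfloor+1-i$ if $\gamma<0$. Then

$$\sup_{[t,t+1]}(|x|+|u|)\le Ce^{\max(\gamma,0)t}\sum_{0\le i\le t+1}e^{-|\gamma|n_i}2^{r\kappa_i}.$$

The event in (4) therefore forces $2^{r\kappa_i}>cRe^{|\gamma|n_i/2}$ for some $i$.

Write $F(R)=R^{1/r}/\log^4R$. By (6), $\Pr(2^{r\kappa_i}>R)\le Ce^{-cF(R)}$, uniformly in $i$. For large $R$ we have $F(Re^{|\gamma|j/2})\ge F(R)+j$ for all $j\ge0$. The $n_i$ are distinct nonnegative integers, so a union bound proves (4) for large $R$. Increasing $C$ covers the remaining values. ∎

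*Proof of Theorem 3(b).* Choose a $K$-zero $s$ with $\operatorname{Re}s>\gamma$. If $s$ is real, separation gives a real $p\ne0$ with $B^{\mathsf T}p=0$ and $(sI-A)^{\mathsf T}p\in K^*$. If $s$ is nonreal, there is a complex $p\ne0$ with $B^{\mathsf T}p=0$ and $p^{\mathsf T}(sI-A)K=\{0\}$.

In both cases, $\pi(t)=\operatorname{Re}(e^{-st}p)$ is analytic and not identically zero. It satisfies $B^{\mathsf T}\pi=0$ and $q:=-\dot\pi-A^{\mathsf T}\pi\in K^*$. Under a safe control, (3) gives

$$\pi(t)^{\mathsf T}x_t=\pi(0)^{\mathsf T}x_0-\int_0^tq^{\mathsf T}x\,d\tau+\int_0^t\pi^{\mathsf T}E\,dM\le C+\int_0^t\pi^{\mathsf T}E\,dM .$$

The last integral converges almost surely as $t\to\infty$. Since $E$ is invertible, Lemma 1 shows that its part over $[0,1]$ lies below any given level with positive probability. Given $\mathcal F_1$, its part over $[1,\infty)$ has second moment bounded by a deterministic constant.

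By Chebyshev's inequality, with positive probability $\pi(t)^{\mathsf T}x_t\le-1$ for all large $t$. On this event, $|x_t|\ge e^{t\operatorname{Re}s}/|p|$ for all large $t$. ∎

*Proof of Theorem 3(c).* Take an $a$ that attains $V$ for large $s$. Duality gives a solution of (D) with $\deg p\ge r-1$ and $\deg B^{\mathsf T}p\le0$. Apply Lemma 4 and put $l=N-\deg p-1\ge1$. As $t\downarrow0$,

$$|\pi(t)|\asymp t^l,\qquad|q(t)|\le Ct^{l-1},\qquad|B^{\mathsf T}\pi(t)|\le Ct^{l+r-1}.$$

Let $R$ be large and $\tau=R^{-1/r}\le T$. If the path is safe and $|u|\le R$ almost everywhere on $[0,\tau]$, then (8) gives

$$\int_0^\tau\pi(\tau-t)^{\mathsf T}E\,dM_t\ge-C\tau^l-CR\tau^{l+r}=-2C\tau^l .$$

Since $E$ is invertible, the integrand has squared $L^2$ norm of order $\tau^{2l+1}$. By Lemma 1, this inequality fails with probability at least $c\,e^{-C/\tau}=c\exp(-CR^{1/r})$. Smaller values of $R$ follow by monotonicity. ∎

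## 7 Conclusion

For system (1) and safe sets of polyhedral type, the noise either destroys safety at every initial state or leaves the set of safe initial states unchanged. Test (H) tells which, and the answer depends on neither the noise intensity nor the size of the safe set. With full noise, $K$-zeros in the open right half-plane force divergence with positive probability, and the best tail of the peak control on a fixed horizon is $\exp(-R^{1/r+o(1)})$.

We have not decided whether moments can stay bounded when $\gamma^*=0$, nor closed the logarithmic gap in the tail bound. The lower bounds in Theorem 3 assume full noise. Our controllers also use memory, and we do not claim that a static barrier feedback achieves the same guarantees.

## Appendix A: Proof of Lemma 3

Shifting $s$ multiplies inverse transforms by a positive exponential, so assume $\gamma=0$. Call a strictly proper function *good* if its inverse transform is nonnegative. Products of good functions are good, and $1/s$ is good.

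The function $f$ is a positive constant times a product of factors of the four types below. It suffices to make each factor good by dividing it by a power of $s$.

**Case 1: $s+\alpha$ with $\alpha>0$.** The inverse transform of $(s+\alpha)/s^2$ is $1+\alpha t$.

**Case 2: $1/(s+\alpha)$.** This factor is already good.

**Case 3: $s^2+\alpha s+\beta$ with $\alpha^2<4\beta$.** After division by $s^N$, the inverse transform is

$$\frac{t^{N-3}}{(N-1)!}\Big[(N-1)(N-2)+\alpha(N-1)t+\beta t^2\Big].$$

The bracket has negative discriminant for large $N$.

**Case 4: $1/(s^2+\alpha s+\beta)$ with $\alpha,\beta>0$.** After division by $s$, the inverse transform solves $\ddot y+\alpha\dot y+\beta y=1$ from rest. The energy $\dot y^2+\beta(y-1/\beta)^2$ is nonincreasing and starts at $1/\beta$. Hence $|y-1/\beta|\le1/\beta$, and $y\ge0$. ∎

## Appendix B: Proof of Lemma 7

Let $L=\operatorname{span}K$, and let $J$ index the rows of $H$ that do not vanish on $K$. The other rows vanish on $L$. For $z\in L$, write $z\gg0$ if $(Hz)_i>0$ for all $i\in J$. Fix $k_0\in K$ with $k_0\gg0$.

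Let the columns of $S$ be a basis of $L$. The pencil $G(s)=[(sI-A)S,\ -B]$ has rank $n$ whenever $\operatorname{Re}s\ge\gamma$. Its Smith form over $\mathbb R[s]$ therefore gives two facts.

1. There is a real rational right inverse of $G$ with no pole in $\operatorname{Re}s\ge\gamma$.
2. For real $s_0\ge\gamma$, each vector in $\ker G(s_0)$ is the value at $s_0$ of a polynomial vector annihilated by $G$.

The first fact gives $(X_0,U_0)$ with $(sI-A)X_0-BU_0=a$, with $X_0$ taking values in $L$, and with no pole in that half-plane. It remains to correct the signs.

Let $\mathcal N$ be the $\mathbb R[s]$-module of $L$-valued polynomials $Z$ such that $(sI-A)Z=BY$ for some polynomial $Y$. We construct $Z\in\mathcal N$ with $Z\gg0$ on $[\gamma,\infty)$.

**Near a real point.** A point $s_0\ge\gamma$ is not a $K$-zero. So there is $k\in K$ with $(s_0I-A)(k+k_0)\in\operatorname{im}B$. By the second fact, some element of $\mathcal N$ takes the value $k+k_0$ at $s_0$. This element is $\gg0$ near $s_0$.

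**Near infinity.** Combine the solutions of (P) for $\pm e_j$, with coefficients $\succeq0$, to solve (P) with right side $-(sI-A)k_0$. Add $k_0$ to the state component, and multiply by the square of a common denominator. This gives $Z_\infty\in\mathcal N$ with $Z_\infty\gg0$ on $[s_1,\infty)$, for some $s_1>\gamma$.

**Gluing.** On $[\gamma,s_1+2]$, combine finitely many of the local elements by a continuous partition of unity. Approximating the weights uniformly by polynomials gives $Z_0\in\mathcal N$ with $Z_0\gg0$ on this interval. Put

$$Z=Z_0+\Big(\frac{s-\gamma}{s_1+1-\gamma}\Big)^lZ_\infty .$$

On $[\gamma,s_1]$, the second term tends to zero uniformly as $l\to\infty$. On $[s_1,s_1+2]$, both terms are $\gg0$. On $[s_1+2,\infty)$, the base of the power is bounded below by a number greater than one and grows linearly, so the second term dominates in every row of $J$ for large $l$. Thus $Z\gg0$ on $[\gamma,\infty)$ for large $l$.

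Finally, let $Y$ correspond to $Z$. For $i\in J$, the ratio $(HX_0)_i/(HZ)_i$ is rational and has no pole on $[\gamma,\infty)$. Hence

$$(X,U)=(X_0,U_0)+C(1+s^2)^{l'}(Z,Y)$$

is a $\gamma$-solution when $C$ and $l'$ are large. ∎
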